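# The Price of Order Six: Sharp Limits for Methods without Memory Using Two Values and Two Derivatives in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros, Mallawi and Alharbi analysed two three-step methods, each using two operator values and two first derivatives, under ω-continuity of the first derivative alone. We determine how fast any deterministic method without memory can be with this information, in every real Banach space of dimension at least three. Order is measured over one iteration, from all starting points near a regular solution. The maximal order is six for smooth operators and $(1+\nu)^2$ for operators with a ν-Hölder derivative, but no method attains both. In fact, a method with four evaluations of either kind whose order on smooth operators exceeds five has order at most $1+2\nu$ on the Hölder class, which is already attainable with a single derivative. With two values and two derivatives, the only optimal pairs of orders are $(5,(1+\nu)^2)$ and $(6,1+2\nu)$, and the two methods above attain one each. Over the whole Hölder scale there are exactly two maximal order profiles, which we compute.

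**Keywords:** three-step method; Banach space; maximal order; ω-continuity; lower bound

**MSC:** 65J15; 65H10; 65Y20

## 1. Introduction

Let $\mathbb B$ be a real Banach space, let $\Omega\subset\mathbb B$ be open, and let $F:\Omega\to\mathbb B$ be Fréchet differentiable. We seek a solution $x_*$ of
$$F(x)=0 \tag{1}$$
that is regular, meaning that $F'(x_*)$ is invertible. Behl, Argyros, Mallawi and Alharbi [1] compared two iterations $x\mapsto x_+$ for this problem. The first, taken from Sharma and Parhi [2], is
$$\begin{aligned}
y&=x-F'(x)^{-1}F(x),\\
z&=x-2\big(F'(x)+F'(y)\big)^{-1}F(x),\\
x_+&=z-\Big(\tfrac72I-4F'(x)^{-1}F'(y)+\tfrac32\big(F'(x)^{-1}F'(y)\big)^2\Big)F'(x)^{-1}F(z).
\end{aligned}\tag{2}$$
The second, due to Behl et al. [3], uses Jarratt's node [4]:
$$\begin{aligned}
y&=x-\tfrac23F'(x)^{-1}F(x),\\
z&=x-\Big(\tfrac58I+\tfrac38\big(F'(y)^{-1}F'(x)\big)^2\Big)F'(x)^{-1}F(x),\\
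x_+&=z-2a^{-1}\big(F'(x)+\alpha F'(y)\big)F'(x)^{-1}F(z),
\end{aligned}\tag{3}$$
where $\alpha\ne-1$ and $a=-(1+3\alpha)F'(x)+(5\alpha+3)F'(y)$. The first coefficient of $a$ is printed as $-3(1+\alpha)$ in [1]. We use the value on which the estimates in Remark 1 of that paper are based.

**Motivation.** Both methods are presented in [1] as having order six, and both converge locally when $F'$ is merely ω-continuous. Their speeds differ, however. On two smooth systems, Tables 7 and 8 of [1] report computational orders near $5.1$ for (2) and near $6$ for (3). For
$$F(t)=t+t|t|^{1/2}$$
the ranking is reversed: the orders are $9/4$ for (2) and $2$ for (3) (Example 1). The natural improvement of [1] would be one method, of the same cost, with the better behaviour in both situations.

**Novelty.** We prove that no such method exists among deterministic methods without memory when $\dim\mathbb B\ge3$. Let $s$ denote the Hölder smoothness of $F$, and set
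$$P_5(s)=\min\{s^2,\,2s,\,5\},\qquad P_6(s)=\min\{2s-1,\,s+2,\,6\}.$$

| $s$ | $(1,2]$ | $[2,5/2]$ | $[5/2,3]$ | $[3,4]$ | $[4,\infty]$ |
|---|---|---|---|---|---|
| $P_5(s)$ | $s^2$ | $2s$ | $5$ | $5$ | $5$ |
| $P_6(s)$ | $2s-1$ | $2s-1$ | $2s-1$ | $s+2$ | $6$ |

If such a method uses two values and two derivatives, then its order is at most $P_5(s)$ for all $s$, or at most $P_6(s)$ for all $s$. The nodes and the order of the evaluations may be chosen adaptively by arbitrary rules. Method (3) attains $P_6$. Method (2) attains $P_5$ for $s\le2$ and for $s\ge3$. All of $P_5$ is attained by
$$y=x-F'(x)^{-1}F(x),\qquad z=y-\tfrac12F'(x)^{-1}F(y),\qquad x_+=y-F'(z)^{-1}F(y),\tag{4}$$
which consists of the first two steps of the King–Werner method [5,6].

The closest earlier bounds concern one class of functions at a time. Colbrook [7] proved the Kung–Traub conjecture [8], which limits four scalar evaluations to order eight. For systems with two values and two Jacobians, Castro Marín [9] obtained the bound eight, and the bound six if every Jacobian node is also a value node. Neither (2) nor (3) has that property. Jiao and Gao [10] computed orders of particular multipoint methods under Hölder conditions. Conflicts between smoothness classes are known in statistics [11] and for gradient stepsize rules [12], but we know of no earlier result of this kind for the order of multipoint methods.

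We borrow two general ideas. Bounding the order through operators that supply the same information goes back to Brent, Winograd and Wolfe [13] and Woźniakowski [14]. Moving the zero after each query, and then assembling examples at many scales into one operator, follows [7,9,13]. The new ingredient is an alternative for the third node. If it is close to the solution, the order on smooth operators is limited to five. If it is not, a rough perturbation can be hidden around the solution.

Section 2 estimates the errors of (2)–(4), and Section 3 proves the matching lower bounds. Examples and conclusions occupy Sections 4 and 5.

## 2. Local Analysis

A *modulus* is a continuous, non-decreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We consider the following classes of operators with a regular solution. Each condition is required only near that solution.

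- $\mathcal F_\omega$: $\|F'(u)-F'(v)\|\le K\omega(\|u-v\|)$ for some $K$. This corresponds to $(H_2)$ and $(H_3)$ of [1] with $\Delta_0$ and $\Delta$ multiples of $\omega$.
- $\mathcal F^s$, where $s=k+\nu$, $k\ge1$ is an integer and $0<\nu\le1$: the derivative $F^{(k)}$ is ν-Hölder continuous. Thus $\mathcal F^2$ means that $F'$ is Lipschitz.
- $\mathcal F^\infty$: $F$ is infinitely differentiable.

We call $\mathcal F_\omega$ and $\mathcal F^s$, $s<\infty$, the *rough classes*. We associate with them the functions
$$\sigma(t)=t\omega(t)\qquad\text{and}\qquad\sigma(t)=t^s,$$
respectively. Then $\sigma(t)=o(t)$ as $t\to0$, and $\sigma(ct)$ is comparable to $\sigma(t)$ for each fixed $c>0$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive constant.

Write $\Phi_F(x)$ for the result of one iteration of a method $\Phi$. A positive non-decreasing function $\psi$ is a *rate* of $\Phi$ on a class if, for every $F$ in that class, $\Phi_F$ is defined for $x\neq x_*$ near $x_*$ and
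$$\|\Phi_F(x)-x_*\|=O\big(\psi(\|x-x_*\|)\big)\qquad(x\to x_*).$$
The constant and the neighbourhood may depend on $F$. The *order* $p_\Phi(s)$, $1<s\le\infty$, is the supremum of the $p\geq 0$ for which $t^p$ is a rate on $\mathcal F^s$, with $\sup\emptyset=0$. It is non-decreasing in $s$.

**Theorem 1.** *The following hold in every real Banach space.*

(a) *On $\mathcal F_\omega$, methods (2) and (4) have rate $\sigma(\sigma(t))=t\omega(t)\,\omega(t\omega(t))$, and method (3) has rate $t\omega(t)^2$.*

(b) *On $\mathcal F^s$, the orders of (2), (3) and (4) are at least $\min\{s^2,s+2,5\}$, $P_6(s)$ and $P_5(s)$, respectively.*

**Proof.** The methods are unchanged when $F$ is multiplied on the left by an invertible operator. We may therefore take $x_*=0$ and $F'(0)=I$. Put
$$e=\|x\|,\qquad A=F'(x),\qquad u=A^{-1}F(x),\qquad D=A^{-1}F'(y)-I.$$
Every operator to be inverted tends to a nonzero multiple of $I$, so the methods are defined for small $e$.

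(a) We have $F'(v)=I+O(\omega(\|v\|))$ and $F(v)=v+O(\sigma(\|v\|))$. Hence $u=x+O(\sigma(e))$ and $D=O(\omega(e))$. In both (2) and (3),
$$z=x-(I+O(\|D\|))u=O(\sigma(e)).$$
Their last substep has the form $x_+=z-MF(z)$ with $M$ bounded, so
$$\|x_+\|\lesssim\big(\|M-I\|+\omega(\|z\|)\big)\|z\|.\tag{5}$$

For (2),
$$M=\big(I-D+\tfrac32D^2\big)A^{-1}=F'(y)^{-1}+O(\|D\|^2).\tag{6}$$
Here $y=O(\sigma(e))$, and concavity gives $\omega(e)^2\le\omega(\sigma(e))$ for small $e$. Thus $\|M-I\|\lesssim\omega(\sigma(e))$, and (5) gives the stated rate.

For (3),
$$M=\Big(I+\tfrac{5\alpha+3}{2(1+\alpha)}D\Big)^{-1}\Big(I+\tfrac{\alpha}{1+\alpha}D\Big)A^{-1}=\big(I-\tfrac32D+O(\|D\|^2)\big)A^{-1}.\tag{7}$$
Thus $\|M-I\|\lesssim\omega(e)$, and (5) applies again.

For (4), we have $z=\frac12y+O(\omega(e)\|y\|)$, and so
$$x_+=F'(z)^{-1}\big(F'(z)y-F(y)\big)=O(\sigma(\|y\|))=O(\sigma(\sigma(e))).\tag{8}$$

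(b) For $s\le2$, apply (a) with $\omega(t)=t^{s-1}$. For $s=k+\nu>2$, the preceding estimates hold with $\omega(t)=t$. In addition, $f(\theta)=F'(x-\theta u)$ differs on $[0,1]$ by $O(e^{s-1})$ from a polynomial in $\theta$ of degree at most $k-1$, and
$$F(x-u)=F(x)-\int_0^1f(\theta)u\,d\theta .$$

Consider (2) with $2<s\le3$, and put $T=\frac12(A+F'(y))=I+O(e)$. The trapezoidal rule gives $F(y)=F(x)-Tu+O(e^s)$. Since $y=O(e^2)$,
$$z=y-T^{-1}F(y)+O(e^s)=O(e^s).$$
By (5) and (6), $x_+=O(e^{s+2})$.

Consider (4) with $2<s\le3$. The midpoint rule gives $F(y)=F'(y/2)y+O(\|y\|^s)$, while $F'(z)-F'(y/2)=O(e\|y\|)$. The identity in (8) yields $x_+=O(e^{2s}+e^5)$.

Consider (3) with $2<s\le4$. Put $q=\min\{s,3\}$ and $v=x-u=O(e^2)$. The quadrature rule $\frac14f(0)+\frac34f(\frac23)$ is exact for quadratics, so
$$F(v)=-\tfrac34ADu+O(e^s).$$
Linear extrapolation of $f$ to $\theta=1$ gives $F'(v)=A(I+\frac32D)+O(e^{q-1})$. By (7),
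$$M=F'(v)^{-1}+O(e^{q-1})=I+O(e^{q-1}).$$
Expanding $\frac58I+\frac38(I+D)^{-2}$, we obtain
$$z=v+\tfrac34\big(I-\tfrac32D\big)Du+O(e^4)=v-MF(v)+O(e^s)=O(e^{q+1}+e^s)=O(e^s).$$
Then (5) gives $x_+=O(e^{s+q-1})$, and $s+q-1=P_6(s)$.

Larger values of $s$ follow from the inclusion of the classes. □

## 3. Lower Bounds

We use the following conditions.

- $(E_1)$ $\dim\mathbb B\ge3$.
- $(E_2)$ Starting from $x$, the method $\Phi$ makes at most four successive queries. Query $k$ asks for $F(w_k)$ or for $F'(w_k)$. Its type and its node $w_k$ are functions of $x$ and the earlier answers. The output $\Phi_F(x)$ is a function of $x$ and all the answers.
- $(E_3)$ Every run has at most two queries of each type.

Conditions $(E_1)$ and $(E_2)$ hold throughout this section, and $(E_3)$ is assumed only where stated. The rules need not be continuous. We extend them arbitrarily where they are undefined and add idle queries, so that there are exactly four queries, two of each type under $(E_3)$.

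It suffices to prove the lower bounds in Euclidean $\mathbb R^3$. Indeed, write $\mathbb B=\mathbb R^3\oplus Z$ with $Z$ closed, and scale the Euclidean norm $|\cdot|$ so that it dominates $\|\cdot\|$ on $\mathbb R^3$. Extend an operator $G$ on $\mathbb R^3$ by $(w,\zeta)\mapsto(G(w),\zeta)$. A query to the extension can be answered by one query of the same type to $G$. Starting $\Phi$ at $(x,0)$ and projecting its output therefore gives a method on $\mathbb R^3$ that inherits the budget and all the rates of $\Phi$.

Let $V$ be the open unit ball of $\mathbb R^3$. Let $\mathcal G$ be the set of maps $G=\mathrm{id}+f$ with $f\in C_c^\infty(V;\mathbb R^3)$ and $\max\|f'\|<\frac12$. Each $G\in\mathcal G$ has a unique zero $r(G)$, which lies in $V$, and
$$\tfrac12|w-r(G)|\le|G(w)|\le2|w-r(G)|.\tag{9}$$

We attach norms $N$ to the classes:

- for $\mathcal F_\omega$, the norm $\|f\|_{C^1}+\sup_{u\ne v}\|f'(u)-f'(v)\|/\omega(|u-v|)$;
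- for $\mathcal F^{k+\nu}$, the usual $C^{k,\nu}$ norm;
- for $\mathcal F^\infty$, any $C^k$ norm with $k\ge1$.

Each of these dominates the $C^1$ norm and is dominated by a multiple of some $C^k$ norm. A *cell* of a class is a set
$$\mathcal C(G,S,N,\delta)=\{H\in\mathcal G:\ N(H-G)<\delta,\ \ H=G\text{ and }H'=G'\text{ on }S\},$$
where $G\in\mathcal G$, $\delta>0$, $N$ is a norm of the class, and $S$ is a finite set with $r(G)\notin S$. No member of the cell vanishes at a point of $S$.

Let $\mu$ be positive and non-decreasing. A cell is *μ-hard* if there is $c>0$ such that, for arbitrarily small $\varepsilon$, some member $H$ and some starting point $x$ satisfy
$$0<|x-r(H)|<\varepsilon,\qquad|\Phi_H(x)-r(H)|>c\mu(\varepsilon),\tag{10}$$
and $r(H)$ is not a node of this run.

**Lemma 1.** *Let $\mathcal C_0$ be a cell of a class $\mathcal F$. If every cell of $\mathcal F$ contained in $\mathcal C_0$ is μ-hard, then $\Phi$ has no rate $\psi=o(\mu)$ on $\mathcal F$.*

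**Proof.** Let $\psi=o(\mu)$. We construct nested cells $\mathcal C_j=\mathcal C(G_j,S_j,N_j,\delta_j)$.

Let $c_j$ be the hardness constant of $\mathcal C_{j-1}$. Choose $\varepsilon_j<1/j$, $G_j\in\mathcal C_{j-1}$ and $x_j$ as in (10), with $\varepsilon_j$ so small that $j\psi\le c_j\mu$ on $(0,\varepsilon_j)$. Form $S_j$ by adding the nodes of this run to $S_{j-1}$. Then $r(G_j)\notin S_j$.

For a rough class let $N_j=N_{j-1}$, and for $\mathcal F^\infty$ let $N_j$ involve one more derivative. Take $\delta_j\le\delta_{j-1}/2$ so small that $\mathcal C_j\subset\mathcal C_{j-1}$ and that (10) survives when $r(G_j)$ is replaced by any point within distance $4\delta_j$ of it.

The maps $G_i$ converge with respect to every $N_j$ to an operator $F\in\mathcal F$, with $\|F'-I\|\le\frac12$ and $\sup|F-G_j|\le2\delta_j$. By (9), its zero satisfies $|x_*-r(G_j)|\le4\delta_j$. Since $F=G_j$ and $F'=G_j'$ on $S_j$, we have $\Phi_F(x_j)=\Phi_{G_j}(x_j)$. Hence $0<|x_j-x_*|<\varepsilon_j$ and
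$$|\Phi_F(x_j)-x_*|>c_j\mu(\varepsilon_j)\ge j\,\psi(|x_j-x_*|).\qquad\square$$

To prove hardness, fix a cell $\mathcal C(G,S,N,\delta)$ and start the method at $x=r(G)$. Choose a closed ball $\bar U(x,\rho)\subset V\setminus S$, and let $\varepsilon<\rho/6$ be small. From now on, constants may depend on the cell, but not on $\varepsilon$ or on the nodes.

We modify $G$ several times inside $\bar U(x,\rho)$. The current map is denoted by $H$ and its zero by $r$. We shall always have $|r-x|<\varepsilon$. A node outside $V$ is unaffected by the modifications, so in the constructions we replace it by a node of the same type at $x$. Thus all nodes lie in $V$.

A scalar function $g$ is *k-admissible* if, among the first $k$ queries of the run on $H$, it vanishes at the value nodes and its gradient vanishes at the derivative nodes. Define
$$\lambda_k=\sup\{|g(r)|:\ g\text{ is smooth and }k\text{-admissible},\ \operatorname{supp}g\subset\bar U(x,\rho),\ N(g)\le1\}.$$
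For a point $w$, let $n_w$ be an affine function with unit gradient such that $n_w(w)=0$ and $n_w(r)=|r-w|$.

**Lemma 2.** *Let $0\le k\le4$ and $0<\tau\le\varepsilon$.*

(i) *If $\lambda_k>0$ and $|r'-r|\le\kappa\lambda_k$ with $\kappa\le\frac14$, then there is a smooth map $\tilde H$, equal to $H$ outside $\bar U(x,\rho)$, that vanishes at $r'$, gives the same first $k$ answers, and satisfies $N(\tilde H-H)\le8\kappa$.*

(ii) *If $g$ is a k-admissible polynomial of degree at most six with bounded coefficients, then $\lambda_k\gtrsim|g(r)|$.*

(iii) *In a rough class, if all value nodes among the first $k$ are at distance at least $\tau$ from $r$, then $\lambda_k\gtrsim\sigma(\tau)$.*

(iv) *In a rough class, if $w_1,w_2,w_3$ are at distance at least $\tau$ from $r$, and $w_4$ is a value node with $|w_4-r|<\tau$, then $\lambda_4\gtrsim\sigma(\tau)|w_4-r|/\tau$.*

**Proof.** For (i), take $g$ as in the definition of $\lambda_k$ with $|g(r)|\ge\lambda_k/2$. Since $|\nabla g|\le1$, we have $|g(r')|\ge\lambda_k/4$. Put
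$$\tilde H=H-\frac{g}{g(r')}\,H(r')$$
and use (9).

For the other parts, fix smooth functions $\varphi_1,\dots,\varphi_5$ with $\varphi_i(v)=1$ for $|v|\le i/6$ and $\varphi_i(v)=0$ for $|v|\ge(i+1)/6$. Their gradients are nonzero only in five disjoint shells, and there are at most four nodes. For any centre $a$ and radius $R$, we can therefore choose $i$ so that
$$\chi_{a,R}(w)=\varphi_i\big((w-a)/R\big)$$
has zero gradient at every node. Parts (ii), (iii) and (iv) follow from the admissible functions
$$\chi_{x,\rho}\,g,\qquad\sigma(\tau)\chi_{r,\tau},\qquad\sigma(\tau)\chi_{r,\tau}\,n_{w_4}/\tau.$$
The first has bounded $C^j$ norm for every $j$. The last two have bounded norm in $\mathcal F^s$ by scaling. For $\mathcal F_\omega$, use also the inequality $\omega(\tau)\min\{1,t/\tau\}\le\omega(t)$. □

We call an application of (i) a *move after $k$ queries*. It leaves the first $k+1$ queries unchanged. If $k=4$, it leaves the output unchanged.

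We make at most six moves, each with $\kappa$ below a small constant, so that all the maps remain in the cell. If $\lambda_k\gtrsim\lambda$, a move of length comparable to $\lambda$ puts $r$ at distance $\gtrsim\lambda$ from any prescribed point, line or plane. In particular, suppose that we reach
$$\lambda_4\gtrsim\mu(\varepsilon),\qquad\text{where }\mu(\varepsilon)=o(\varepsilon).$$
A last move puts $r$ off the nodes and at distance $\gtrsim\mu(\varepsilon)$ from the output. If this is possible for arbitrarily small $\varepsilon$, the cell is μ-hard.

**The opening.** The first moves use only parts (i) and (ii) of Lemma 2.

1. The polynomial $1$ gives $\lambda_0\gtrsim1$. Move $r$ so that $|r-x|=\varepsilon/2$ and $|r-w_1|\ge\varepsilon/2$.
2. One of the polynomials $1$ and $n_{w_1}$ is 1-admissible, so $\lambda_1\gtrsim\varepsilon$. Let $L$ be a line containing $w_1$ and $w_2$. Move $r$ directly away from $L$ by $100\eta\varepsilon$, where $0<\eta\le1/400$ is a sufficiently small constant.
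3. If the first two queries both ask for derivatives, the polynomial $1$ gives $\lambda_2\gtrsim1$. In this case only, move $r$ directly away from $w_3$ by $\eta\varepsilon$.

Now $\operatorname{dist}(r,L)\ge99\eta\varepsilon$. Call the opening *near* if $|w_3-r|<\eta\varepsilon$ at this moment, and *far* otherwise.

4. The square of a suitable affine function vanishing on $L$ gives $\lambda_2\gtrsim\varepsilon^2$. Let $\ell$ be an affine function with unit gradient that vanishes on $L$ and at $w_3$. It exists because the dimension is three. Move $r$ by $O(\varepsilon^2)$ so that
$$|\ell(r)|\gtrsim\varepsilon^2.\tag{11}$$

This move and all later ones have length $o(\varepsilon)$. Hence $0<|r-x|<\varepsilon$ throughout, and the following properties persist for small $\varepsilon$.

- After a far opening, $w_1,w_2,w_3$ are at distance at least $\eta\varepsilon/2$ from $r$.
- After a near opening, one of the first two queries asks for a value, and
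$$d:=\operatorname{dist}(w_3,L)\ge98\eta\varepsilon,\qquad|w_3-r|\le d/20.\tag{12}$$

Each estimate in the next three lemmas is reached with at most one further move, made after three queries.

**Lemma 3.** *Suppose that the fourth query and at least one earlier query ask for values. If $\lambda_3\gtrsim\lambda$, where $0<\lambda\le\varepsilon^2$, then we can reach $\lambda_4\gtrsim\varepsilon^2\lambda$.*

**Proof.** The derivative nodes and $w_4$ are at most three points. Let $\ell_1$ be an affine function with unit gradient vanishing at all of them. Move $r$ so that $|\ell_1(r)|\gtrsim\lambda$, by a small enough multiple of $\lambda$ to preserve (11). The product $\ell\ell_1$ vanishes at all four nodes, and both factors vanish at each derivative node. Apply Lemma 2(ii). □

**Lemma 4.** *After a near opening, we can reach:*

(i) *$\lambda_4\gtrsim\varepsilon^5$ in every class;*

(ii) *$\lambda_4\gtrsim\varepsilon^{2s}$ in $\mathcal F^s$, if $2\le s<\infty$ and $(E_3)$ holds.*

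**Proof.** (i) Let $m$ be the affine function with unit gradient that vanishes on $L$ and has $m(w_3)=d$. Then $\nabla m\perp\nabla\ell$, and $|m(r)-d|\le d/20$ by (12).

If query 3 asks for a value, $\ell m$ is 3-admissible. If it asks for a derivative, $m^2(2m-3d)$ is 3-admissible. In both cases
$$\lambda_3\gtrsim\varepsilon^3.\tag{13}$$
If query 4 asks for a value, Lemma 3 finishes the proof. Suppose that it asks for a derivative, and put $b=m(w_4)$.

*Case 1: query 3 asks for a derivative.* Set
$$\Psi(t)=\int_0^t\theta(d-\theta)(\theta-b)^2\,d\theta .$$
Since $\Psi(0)=\Psi'(0)=\Psi'(d)=\Psi'(b)=0$, the polynomial $\Psi(m)$ is 4-admissible. Direct integration gives
$$\Psi(d)=\tfrac16d^3\big((b-\tfrac d2)^2+\tfrac1{20}d^2\big).$$
For $|t-d|\le d/20$,
$$|\Psi(t)-\Psi(d)|\le\tfrac{21d}{20}\cdot\tfrac{d^2}{800}\cdot2\Big((b-\tfrac d2)^2+\big(\tfrac{11d}{20}\big)^2\Big)\le\tfrac12\Psi(d).$$
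Hence $\Psi(m(r))\ge d^5/240\gtrsim\varepsilon^5$.

*Case 2: query 3 asks for a value and $|w_4-r|\ge d/20$.* The polynomial $\ell\,m\,n_{w_4}^2$ is 4-admissible, and its absolute value at $r$ is $\gtrsim\varepsilon^5$.

*Case 3: query 3 asks for a value and $|w_4-r|<d/20$.* Choose a unit vector $(\beta,\gamma)$ with $2\beta\ell(w_4)=\gamma b^2$, and put
$$Q=\beta\ell+\gamma m(m-2b),\qquad g=\ell Q.$$
Both factors of $g$ vanish on $L$, and $g(w_3)=0$. Moreover,
$$\nabla g(w_4)=\big(2\beta\ell(w_4)-\gamma b^2\big)\nabla\ell=0.$$
Thus $g$ is 4-admissible. Since $|b-d|\le d/10$, we have $|m(r)(m(r)-2b)|\ge d^2/2$. With $h=|\ell(r)|$, (11) and (12) give
$$\max\{|\beta|h,\ |\gamma|d^2/4\}\gtrsim\varepsilon^2.$$

If the second entry is the larger, then $|Q(r)|\ge|\gamma|d^2/4\gtrsim\varepsilon^2$, so $|g(r)|\gtrsim\varepsilon^4$.

Otherwise $|\beta|h\gtrsim\varepsilon^2$. By (13), we may move $r$ by a constant multiple of $\varepsilon^3$ along $\pm\nabla\ell$. This leaves $m(r)$ unchanged and keeps $|\ell(r)|\ge h/2$. For one of the two signs it gives $|Q(r)|\gtrsim|\beta|\varepsilon^3$. Then $|g(r)|\gtrsim|\beta|h\varepsilon^3\gtrsim\varepsilon^5$.

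(ii) If query 4 asks for a derivative, both value nodes lie in the plane $\ell=0$. Then (11) and Lemma 2(iii) give $\lambda_4\gtrsim\varepsilon^{2s}$.

If query 4 asks for a value, the only other value node is $w_1$ or $w_2$, which is at distance $\gtrsim\varepsilon$ from $r$. Lemma 2(iii) gives $\lambda_3\gtrsim\varepsilon^s$. Lemma 3 then gives $\lambda_4\gtrsim\varepsilon^{s+2}\ge\varepsilon^{2s}$. □

**Lemma 5.** *After a far opening, we can reach:*

(i) *$\lambda_4\gtrsim\sigma(\varepsilon)^2/\varepsilon$ in every rough class;*

(ii) *$\lambda_4\gtrsim\varepsilon^{s+2}$ in $\mathcal F^s$, if $2\le s<\infty$ and $(E_3)$ holds;*

(iii) *$\lambda_4\gtrsim\varepsilon^6$ in every class, if $(E_3)$ holds.*

**Proof.** Put $\tau=\eta\varepsilon/2$.

(i), (ii) If query 4 asks for a derivative, Lemma 2(iii) gives $\lambda_4\gtrsim\sigma(\varepsilon)$, which implies both assertions.

Suppose that it asks for a value. By Lemma 2(iii), $\lambda_3\gtrsim\sigma(\varepsilon)$, so (ii) follows from Lemma 3. For (i), move $r$ so that $|w_4-r|\gtrsim\sigma(\varepsilon)$. Then apply Lemma 2(iii) if $|w_4-r|\ge\tau$, and Lemma 2(iv) otherwise.

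(iii) The polynomial $\ell^2$ gives $\lambda_3\gtrsim\varepsilon^4$. If query 4 asks for a value, apply Lemma 3.

Otherwise, the first three nodes are two value nodes $w_i,w_j$ and one derivative node $w_l$. The polynomial $\pi=n_{w_i}n_{w_j}n_{w_l}^2$ and all its polynomial multiples are 3-admissible, and $\pi(r)\ge\tau^4$. If $|w_4-r|\ge\tau/10$, use $g=\pi n_{w_4}^2$.

If $|w_4-r|<\tau/10$, each of the four factors of $\pi$ is at least $9\tau/10$ at $w_4$. The vector $v=\tau\nabla\pi(w_4)/\pi(w_4)$ therefore satisfies $|v|\le5$. The polynomial
$$g(w)=\pi(w)\big(\tau-v\cdot(w-w_4)\big)$$
has bounded coefficients, $\nabla g(w_4)=0$ and $g(r)\ge\tau^5/2$. Lemma 2(ii) applies in both cases. □

We can now prove the incompatibility. It does not depend on how the four evaluations are divided between $F$ and $F'$.

**Theorem 2.** *Suppose that $(E_1)$ and $(E_2)$ hold and that $p_\Phi(\infty)>5$. Then, for every modulus $\omega$, the method has no rate $o(t\omega(t)^2)$ on $\mathcal F_\omega$. Moreover,*
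$$p_\Phi(s)\le2s-1\qquad(1<s<\infty).$$
*If $(E_3)$ also holds, then $p_\Phi(s)\le s+2$ for $2\le s<\infty$.*

**Proof.** Let $\mathcal C_0=\mathcal C(G_0,S_0,N_0,\delta_0)$ be any cell of a rough class. It contains a cell of $\mathcal F^\infty$. Since $\Phi$ has a rate $o(t^5)$ on $\mathcal F^\infty$, Lemma 1 provides a cell
$$\mathcal C=\mathcal C(G,S,N,\delta)\subset\mathcal C_0$$
of $\mathcal F^\infty$ that is not $t^5$-hard. Adding $S_0$ to $S$ only shrinks this cell, so we may assume $S\supset S_0$. For small $\delta'$, the rough cell $\mathcal C'=\mathcal C(G,S,N_0,\delta')$ is also contained in $\mathcal C_0$.

Parts (i) and (ii) of Lemma 2 hold for the norm $N+N_0$. Carry out the opening with this norm and with constants small enough for both cells. It is then an opening in $\mathcal C$ and in $\mathcal C'$ at once.

If this opening were near for arbitrarily small $\varepsilon$, Lemma 4(i) would make $\mathcal C$ a $t^5$-hard cell. It is therefore far for all small $\varepsilon$. Continuing in $\mathcal C'$ with Lemma 5(i), we find that $\mathcal C'$, and hence $\mathcal C_0$, is $\sigma(t)^2/t$-hard. Under $(E_3)$, for the class $\mathcal F^s$ with $s\ge2$, it is also $t^{s+2}$-hard by Lemma 5(ii).

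The cell $\mathcal C_0$ was arbitrary, so Lemma 1 gives all the assertions. □

**Theorem 3.** *Suppose that $(E_1)$–$(E_3)$ hold.*

(a) *For every modulus $\omega$, the method has no rate $o\big(t\omega(t)\,\omega(t\omega(t))\big)$ on $\mathcal F_\omega$.*

(b) *If $p_\Phi(\infty)\le5$, then $p_\Phi(s)\le P_5(s)$ for all $s$. If $p_\Phi(\infty)>5$, then $p_\Phi(s)\le P_6(s)$ for all $s$.*

(c) *The order of (3) is exactly $P_6(s)$ for all $s$ and all $\alpha\ne-1$. The order of (4) is exactly $P_5(s)$ for all $s$. The order of (2) is exactly $P_5(s)$ for $s\le2$ and for $s\ge3$.*

**Proof.** (a) In any cell of $\mathcal F_\omega$, replace the opening by the following moves. The polynomial $1$ is admissible for all queries preceding the first value node $w$. We can therefore move $r$ so that $|r-x|=\varepsilon/2$ and $|r-w|\ge\varepsilon/2$.

By Lemma 2(iii), we can next put $r$ at distance $\gtrsim\sigma(\varepsilon)$ from the second value node, by a move of length $O(\sigma(\varepsilon))$. A second application of Lemma 2(iii) gives $\lambda_4\gtrsim\sigma(\sigma(\varepsilon))$. Every cell is thus $\sigma\circ\sigma$-hard, and Lemma 1 applies.

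(b) Part (a) gives $p_\Phi(s)\le s^2$ for $s\le2$. For $2\le s<\infty$, every cell of $\mathcal F^s$ is $t^{2s}$-hard by Lemmas 4(ii) and 5(i), so $p_\Phi(s)\le2s$. Every cell of $\mathcal F^\infty$ is $t^6$-hard by Lemmas 4(i) and 5(iii), so $p_\Phi(\infty)\le6$. Combine these bounds with Theorem 2 and the monotonicity of $p_\Phi$.

(c) Theorem 1 gives the lower estimates for the orders. Method (3) has order greater than five on $\mathcal F^\infty$, so its order is bounded by $P_6$. Methods (2) and (4) have order at least $4>P_6(2)$ on $\mathcal F^2$, so their orders are bounded by $P_5$. □

**Corollary 1.** *Let $\dim\mathbb B\geq 3$ and $0<\nu\le1$. Among the methods satisfying $(E_2)$ and $(E_3)$, the componentwise maximal pairs $\big(p_\Phi(\infty),p_\Phi(1+\nu)\big)$ are exactly*
$$\big(5,(1+\nu)^2\big)\qquad\text{and}\qquad\big(6,\,1+2\nu\big).$$
*They are attained by methods (2) and (3), respectively.*

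**Proof.** Apply Theorem 3(b) and (c) at $s=1+\nu$ and $s=\infty$. □

**Remark 1.** Traub's third-order method [15] is
$$y=x-F'(x)^{-1}F(x),\qquad x_+=y-F'(x)^{-1}F(y).$$
It has rate $t\omega(t)^2$ on $\mathcal F_\omega$, by (5) with $M=A^{-1}$ and $y$ in place of $z$. Under the hypotheses of Theorem 2, therefore, no sixth-order method has a better rate on $\mathcal F_\omega$ than this method with three evaluations.

**Remark 2.** The order proof recalled in [1] uses seven derivatives. By Theorem 1, a Lipschitz third derivative suffices for method (3). By Theorem 3, no method satisfying $(E_1)$–$(E_3)$ has order six on a class $\mathcal F^s$ with $s<4$.

## 4. Examples

The examples use exact asymptotic calculations and the notation of Section 2.

**Example 1.** Let $F(t)=t+t|t|^{1/2}$, which belongs to $\mathcal F^{3/2}$. By symmetry it suffices to let $x\downarrow0$. Then $u=x-\frac12x^{3/2}+O(x^2)$, and the last substep of either method reads $x_+=z\big(1-M(1+|z|^{1/2})\big)$.

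For (2), we have $y\sim\frac12x^{3/2}$, $z\sim-\frac14x^{3/2}$ and $M=1-\frac32y^{1/2}+O(x)$. Hence
$$x_+\sim-\frac{3\sqrt2-2}{16}\,x^{9/4}.$$

For (3), we have $D\sim\frac{\sqrt3-3}{2}x^{1/2}$, $z\sim\frac{3\sqrt3-5}{8}x^{3/2}$ and $1-M\sim\frac{3(\sqrt3-1)}4x^{1/2}$. Hence
$$x_+\sim\frac{3(7-4\sqrt3)}{16}\,x^2.$$

The computational orders tend to $9/4=P_5(3/2)$ and $2=P_6(3/2)$. In particular, conditions on the first derivative do not ensure a computational order of six.

**Example 2.** Theorem 2 fails on the real line. Let $F(t)=t+ct^2+O(t^3)$ be smooth, and apply (2). Then $D=-2cx+O(x^2)$ and $F'(y)=1+2c^2x^2+O(x^3)$, while
$$MF'(y)=\big(1-D+\tfrac32D^2\big)(1+D)=1+2c^2x^2+O(x^3).$$
Thus $M=1+O(x^3)$. Since $z=O(x^3)$, estimate (5) gives $x_+=O(x^6)$.

On $\mathbb R$, method (2) therefore combines order at least six on smooth functions with order at least $(1+\nu)^2$ on $\mathcal F^{1+\nu}$. In dimension at least three its order on smooth operators is exactly five, by Theorem 3(c). This agrees with the values near $5.1$ in Tables 7 and 8 of [1]. Differences between scalar and vector order also occur for Runge–Kutta methods [16].

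**Example 3.** Theorem 2 fails for five evaluations. Compute $z$ as in (3) and finish with the Newton step $x_+=z-F'(z)^{-1}F(z)$. This uses two values and three derivatives. The proof of Theorem 1 gives $z=O(\sigma(e))$ on $\mathcal F_\omega$ and $z=O(e^4)$ on $\mathcal F^4$. In every Banach space, the resulting method has order at least eight on smooth operators and at least $(1+\nu)^2$ on $\mathcal F^{1+\nu}$.

## 5. Conclusions

In dimension at least three, a deterministic method without memory that uses two values and two derivatives cannot be optimal for both smooth and Hölder problems. Its order lies entirely below one of two attainable profiles, which cross at smoothness three. The two methods of [1] realize the two optimal pairs of orders for smooth operators and for operators with a Hölder derivative. At the same cost in evaluations, neither can be improved on one of these classes without a loss on the other.

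The lower bounds concern the error after one iteration. They do not bound the R-order along individual orbits, and they do not cover methods with memory. We have not settled dimension two, where three nodes need not lie in a hyperplane, or the maximal profiles for larger numbers of evaluations.
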